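# Span-Optimal Posterior Sampling for Large Scale Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study posterior sampling for reinforcement learning (PSRL) without resets, under a resampling schedule fixed in advance. Theocharous, Wen, Abbasi-Yadkori and Vlassis proved a Bayes regret bound of order $H\sqrt T$, where $H$ bounds the bias span, for a scalar parameter whose posterior is assumed to concentrate. We prove a bound of order $\sqrt{HT}$ for every prior, with no concentration assumption, under a rank condition on the model class. For $d$-dimensional linear MDPs the bound is $\widetilde O(d\sqrt{HT})$ for all $T$. This matches the known lower bound, and it improves by a factor $\sqrt{dH}$ on the best bound we know of for any algorithm. We also obtain the optimal leading term for tabular MDPs and the optimal rate for a scalar Lipschitz parameter. Finally, we remove the finiteness and margin conditions from the earlier guarantee for sequential recommendations.

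## 1 Introduction

A PSRL agent draws a model from its posterior, acts optimally for that model for a while, and then draws again [Thompson, 1933; Strens, 2000; Osband et al., 2013]. If the state is never reset, the agent must decide when to draw. Each change of policy can cost as much as the span $H$ of the optimal bias function, while infrequent changes slow down exploration.

Ouyang et al. [2017] use visit counts to make this decision. They prove Bayes regret $\widetilde O(HS\sqrt{AT})$ with $S$ states and $A$ actions. Xu et al. [2022] obtain the same order by resampling at random times. Both analyses are tabular, and both exceed the lower bound of Jaksch et al. [2010] by a factor $\sqrt{HS}$.

For general state spaces, Theocharous et al. [2017] introduced DS-PSRL, which resamples at times $1,2,4,\dots$. They prove a bound $\widetilde O(CH\sqrt{C'T})$ when the dynamics are $C$-Lipschitz in a scalar parameter and the posterior concentrates at a rate governed by $C'$. The second hypothesis concerns the data that the algorithm collects, so it presupposes that exploration succeeds. Xu et al. remark that the algorithm can fail without such hypotheses.

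More recently, Goo and Hong [2026] proved that PSRL has the minimax leading term under arbitrary priors in tabular and linear mixture MDPs. Their results are for finite-horizon problems with resets.

Without resets, the sharpest bounds come from optimistic algorithms. Zamir et al. [2026] obtain $\widetilde O(\sqrt{HSAT}+HS^2A)$ for tabular MDPs. Wu et al. [2022] and Chae et al. [2024] obtain the leading term $\widetilde O(d\sqrt{HT})$ for linear mixtures, the former with the diameter in place of $H$. He et al. [2024] treat general function classes. For linear MDPs a gap has remained between the upper bound $\widetilde O(d^{3/2}H\sqrt T)$ [Wei et al., 2021; Hong et al., 2024] and the lower bound $\Omega(d\sqrt{HT})$ [Wu et al., 2022].

We keep exact posterior sampling and a deterministic schedule, and change only the episode lengths. The table lists the results, omitting logarithmic factors. Each of our bounds holds for every prior.

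| Model class | Earlier bound without resets | This paper |
|---|---|---|
| Linear MDP | $d^{3/2}H\sqrt T$, any algorithm | $d\sqrt{HT}$, optimal |
| Linear mixture | $d\sqrt{HT}$, by optimism | $d\sqrt{HT}$, optimal |
| Tabular | $HS\sqrt{AT}$ for PSRL | $\sqrt{HSAT}+HS^2A$ |
| Scalar, Lipschitz | assumes posterior concentration | $\sqrt{HT}+C^{1/3}(HT)^{2/3}$, optimal |
| Scalar, analytic | assumes posterior concentration | $\sqrt{HT}$ |
| Recommendations | $H\sqrt{C'T}$, finite parameter set | $\sqrt{HT}$ |

The main idea is to treat a whole episode as one observation. The one-step variance of a sampled bias function can be of order $H^2$, and it changes from sample to sample, which obstructs the usual variance-weighted regression. Its sum over any *earlier* episode, however, is only about $H$ times the episode length. A potential argument over episodes therefore gives the factor $\sqrt H$ without any weights.

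Sections 2 to 4 present the setting, the main theorem and its derivation. Sections 5 and 6 give applications and lower bounds. The appendices contain the remaining proofs.

## 2 Problem Formulation

The state space $\mathcal X$, action space $\mathcal A$ and parameter space $\Theta$ are standard Borel. Write $z=(x,a)$ and $\mathcal Z=\mathcal X\times\mathcal A$. The learner knows the loss $\ell:\mathcal Z\to[0,1]$ and the family of transition kernels $P_\theta(z)$. The true parameter $\theta_*$ is drawn from a known prior, $x_1$ is fixed, and $x_{t+1}\sim P_{\theta_*}(z_t)$. We write $P_\theta f(z)$ and $V_\theta f(z)$ for the mean and variance of $f$ under $P_\theta(z)$.

Each model is assumed to satisfy the Bellman equation

$$J_\theta+h_\theta(x)=\min_{a}\{\ell(x,a)+P_\theta h_\theta(x,a)\},\qquad 0\le h_\theta\le H, \tag{1}$$

where $H\ge1$ and the minimum is attained at $\pi_\theta(x)$. All these objects are jointly measurable. Then $J_\theta\in[0,1]$ is the optimal average loss. The Bayes regret is

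$$R_T=\mathbb E\sum_{t=1}^T\big(\ell(z_t)-J_{\theta_*}\big).$$

Throughout, $T\ge2$. The notation $\widetilde O$ hides factors polylogarithmic in $T$, $H$, the dimensions and the smoothness constants.

A *schedule* is a deterministic sequence $1=t_1<t_2<\cdots$. At time $t_j$ the learner draws $\tilde\theta_j$ from the posterior. Let $\mathcal F_t$ be generated by $z_1,\dots,z_t$ and all draws up to time $t$. Let $\mathcal H_j$ be generated by $\mathcal F_{t_j-1}$ and $x_{t_j}$. The following fact is immediate from the sampling rule.

**Lemma 1** (Posterior Sampling [Osband et al., 2013; Russo and Van Roy, 2014]). *Given $\mathcal H_j$, the parameters $\theta_*$ and $\tilde\theta_j$ are independent and identically distributed.*

## 3 The Proposed Algorithm: Square-Root Schedule PSRL

> **Inputs:** the prior and a number $\lambda\in(0,\infty]$. Set $t_1=1$.
>
> **For** $j=1,2,\dots$:
> 1. Draw $\tilde\theta_j$ from the current posterior.
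> 2. Set $t_{j+1}=t_j+\min\{t_j,\lceil\sqrt{\lambda t_j}\,\rceil\}$.
> 3. Play $a_t=\pi_{\tilde\theta_j}(x_t)$ for $t_j\le t<t_{j+1}$, and update the posterior.

*Figure 1: PSRL with a square-root schedule. The case $\lambda=\infty$ is DS-PSRL.*

Episodes of square-root length also occur in Ouyang et al. [2017] and Xu et al. [2022]. Our contribution is the analysis.

Let $I_j=\{t\le T:t_j\le t<t_{j+1}\}$ be episode $j$. Let $K$ be the number of nonempty episodes and $L$ their largest length. In Figure 1, each episode either doubles $t_j$ or raises $\sqrt{t_j}$ by at least $\sqrt\lambda/3$. Hence

$$K\le1+\log_2T+3\sqrt{T/\lambda},\qquad L\le1+\sqrt{\lambda T}. \tag{2}$$

Our assumptions concern the model class alone. They compare two models on a test function, chosen by one of two conventions:

$$f_{\theta',\theta''}=h_{\theta'}\quad\text{(type I)},\qquad\text{or}\qquad f_{\theta',\theta''}=h_{\theta''}\quad\text{(type II)}.$$

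In the analysis, $\theta'$ is the current sample and $\theta''$ an earlier one. Both assumptions must hold with the same type.

**Assumption 1** *(Local Rank).* There is a partition of $\Theta$ into $\Theta_1,\dots,\Theta_m$ with the following property. For every $\theta\in\Theta$ and every $k$, there are maps $\phi:\mathcal Z\times\Theta_k\to\mathbb R^d$ and $w:\Theta_k\to\mathbb R^d$ such that

$$\big|(P_\theta-P_{\theta'})f_{\theta',\theta''}(z)-\langle\phi(z,\theta''),w(\theta')\rangle\big|\le\eta\qquad\text{for all } z\in\mathcal Z,\ \theta',\theta''\in\Theta_k.$$

This is a piecewise, approximate relative of Bellman rank and bilinear classes [Jiang et al., 2017; Du et al., 2021]. The maps need not be known or bounded.

**Assumption 2** *(Finite Cover).* There is a family $\mathcal C$ of $N$ measurable subsets of $\Theta$ with the following property. For all $\theta,\theta'\in\Theta$, some $G\in\mathcal C$ contains $\theta$ and satisfies

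$$\big|(P_\vartheta-P_\theta)(f_{\theta',\theta''}^{\,r})(z)\big|\le1/T\qquad\text{for all }\vartheta\in G,\ \theta''\in\Theta,\ z\in\mathcal Z,\ r\in\{1,2\}.$$

For either type, Assumption 2 holds if $\Theta$ splits into $N$ measurable sets of diameter at most $1/(H^2T)$ in the distance $\sup_z\|P_\theta(z)-P_\vartheta(z)\|_1$. We call such a splitting a *fine partition*.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Put $\beta=\log(2NT^2)$, $\Lambda=\log(1+dT^3)$ and $B=L+H\beta$. For every prior and every schedule,*

$$R_T\le3HK+116\sqrt{md\Lambda\beta HKB}+8md\Lambda B+6\eta KL\sqrt{d\Lambda}. \tag{3}$$

*In particular, let $b\ge1+\log N$, and let $\lambda=Hb/(md)$ up to logarithmic factors. Then the algorithm of Figure 1 satisfies*

$$R_T=\widetilde O\big(\sqrt{mdb\,HT}+\eta\sqrt d\,T\big). \tag{4}$$

The bound (4) has no burn-in term and does not depend on the sizes of $\mathcal X$ and $\mathcal A$. The parameter may be infinite-dimensional, and it need not be identifiable.

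## 4 Outline of Analysis

We derive Theorem 1 from five lemmas, which are proved in Appendices A to E. A star marks quantities of $\theta_*$, and a tilde with index $j$ marks those of $\tilde\theta_j$. Put $e_j=(P_*-\tilde P_j)\tilde h_j$. By (1), for $t\in I_j$,

$$\tilde h_j(x_t)-P_*\tilde h_j(z_t)=\ell(z_t)-\tilde J_j-e_j(z_t),\qquad h_*(x_t)-P_*h_*(z_t)\le\ell(z_t)-J_*. \tag{5}$$

An episode costs at most $L$, so we count its errors only until they reach a threshold $B\ge L$. Define

$$I_j'=\Big\{t\in I_j:\sum_{s\in I_j,\,s<t}|e_j(z_s)|<B\Big\},\qquad U_j=\sum_{t\in I_j'}|e_j(z_t)|.$$

Since $|e_j|\le H$, we have $U_j\le B+H$. Let $\mathbb E_j$ denote expectation given $\mathcal H_j$, $\theta_*$ and $\tilde\theta_j$.

**Lemma 2** (Regret Decomposition). *For any $B\ge L$,*

$$\mathbb E_j\sum_{t\in I_j}(\ell(z_t)-\tilde J_j)\le H+2\,\mathbb E_jU_j,\qquad\text{and}\qquad R_T\le HK+2\,\mathbb E\sum_jU_j.$$

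The next lemma is a form of the total variance argument [Azar et al., 2017]. It needs only a one-sided bound on the drift. By (5), it therefore applies to $h_*$ whatever actions are played.

**Lemma 3** (Total Variance). *Let $(Y_t)$ be an adapted process in $[0,H]$. Let $\bar Y_t$ and $v_t$ be the conditional mean and variance of $Y_{t+1}$ at time $t$, and put $g_t=(Y_t-\bar Y_t)_+$.*

*(a) With probability at least $1-2e^{-\beta}$, we have $\sum_{t\le n}v_t\le4H\sum_{t\le n}g_t+2H^2\beta$ for all $n$.*

*(b) For every bounded stopping time $\tau$, we have $\mathbb E\sum_{t\le\tau}v_t\le H^2+2H\,\mathbb E\sum_{t\le\tau}g_t$.*

In place of posterior concentration, we use a statement about predictions that holds for every prior. Let $D(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$ be the squared Hellinger distance. Let $\mu_t$ be the posterior given $\mathcal F_t$. Define

$$\bar P_t=\int P_\theta(z_t)\,\mu_t(d\theta),\qquad \bar P_t^G=\int P_\theta(z_t)\,\mu_t(d\theta\mid G),\qquad D_t^G=D(\bar P_t^G,\bar P_t),$$

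with $\bar P_t^G=\bar P_t$ if $\mu_t(G)=0$. Call $G$ *refuted at time $t$* if $\mu_s(G)=0$ for some $s<t$, or if $\sum_{s<t}D_s^G>\beta$. Call $\theta$ *plausible at time $t$* if no set of $\mathcal C$ containing it is refuted at time $t$.

**Lemma 4** (Plausibility). *The probability that $\theta_*$ is implausible at some time $t\le T$ is at most $T^{-2}$. For each $j\le K$, the probability that $\tilde\theta_j$ is implausible at time $t_j$ is at most $T^{-2}$.*

Lemmas 3 and 4 show that each new sample would have made small errors on the earlier episodes. To state this, put

$$U_{ij}=\sum_{t\in I_i'}\big|(P_*-\tilde P_j)f_{\tilde\theta_j,\tilde\theta_i}(z_t)\big|,\qquad\text{so that }U_{jj}=U_j.$$

**Lemma 5** (Errors on Past Episodes). *Let $B=L+H\beta$. Under Assumption 2, with probability at least $1-K/T$,*

$$\Big(\sum_{i<j}U_{ij}^2\Big)^{1/2}\le29\sqrt{HB\beta}\qquad\text{for all }j\le K.$$

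Low rank lets us pass from the earlier episodes to the current one.

**Lemma 6** (Diagonal Bound). *Let $X$ be an $n\times n$ matrix of rank at most $d$. Suppose $|X_{ij}|\le M$ and $\sum_{i<j}X_{ij}^2\le\rho^2$ for all $j$, where $M,\rho>0$. If $\Lambda\ge\log(1+ndM^2/\rho^2)$, then for every $\gamma>0$,*

$$\sum_j\min\{|X_{jj}|,\gamma\}\le2\rho\sqrt{nd\Lambda}+2\gamma d\Lambda.$$

**Proof of Theorem 1.** Fix an outcome in the event of Lemma 5. Fix $k$ and consider the $n$ episodes whose samples lie in $\Theta_k$, assuming $n\ge1$. Take $\phi$ and $w$ from Assumption 1 with $\theta=\theta_*$. For two such episodes $i,j$, set

$$X_{ij}=\Big\langle\sum_{t\in I_i'}\operatorname{sign}(e_i(z_t))\,\phi(z_t,\tilde\theta_i),\ w(\tilde\theta_j)\Big\rangle.$$

This matrix has rank at most $d$, and Assumption 1 gives

$$|X_{ij}|\le U_{ij}+\eta L\le(H+\eta)L,\qquad U_j\le X_{jj}+\eta L.$$

Apply Lemma 6 with $M=(H+\eta)L$, $\rho=29\sqrt{HB\beta}+\eta L\sqrt n$ and $\gamma=2B$. Our $\Lambda$ is admissible because $\rho\ge H+\eta$ and $n,L\le T$. Since $U_j\le2B$ and $d\Lambda\ge1$, we get

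$$\sum_{j:\,\tilde\theta_j\in\Theta_k}U_j\le58\sqrt{HB\beta nd\Lambda}+4Bd\Lambda+3\eta Ln\sqrt{d\Lambda}.$$

The values of $n$ for the $m$ pieces sum to $K$, so their square roots sum to at most $\sqrt{mK}$. Outside the event of Lemma 5 we use $\sum_jU_j\le HT$, which adds at most $HK$ to the expectation. Lemma 2 now gives (3).

For (4), first suppose $T\le mdbH$. Then $R_T\le T\le\sqrt{mdbHT}$. Otherwise $\sqrt{T/\lambda}\ge1$ and $\sqrt{\lambda T}\ge Hb$, up to logarithmic factors. By (2), $K=\widetilde O(\sqrt{T/\lambda})$ and $L\le B=\widetilde O(\sqrt{\lambda T})$. Substituting these into (3) gives (4). ∎

## 5 Model Classes and Lower Bounds

### 5.1 Smooth Parametrization

The two hypotheses of Theocharous et al. [2017], stated there for scalar $\theta$, are

$$\|P_\theta(z)-P_{\theta'}(z)\|_1\le C\|\theta-\theta'\|_\infty, \tag{L}$$

$$\max_j\mathbb E\big[t_j\|\theta_*-\tilde\theta_j\|_\infty^2\big]\le C'\log T. \tag{CP}$$

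Under both, $\mathbb EU_j\le CH|I_j|\sqrt{C'\log T/t_j}$. In Figure 1 every $t\in I_j$ satisfies $t\le2t_j$, so Lemma 2 gives

$$R_T\le HK+6CH\sqrt{C'T\log T}$$

for every $\lambda$. With $\lambda=\infty$ this recovers their theorem. Theorem 1 allows us to drop (CP).

**Corollary 1.** *Let $\Theta\subseteq[0,1]^p$ with $p$ fixed. For a suitable $\lambda$ and every prior, the following hold.*

*(a) Under (L),*

$$R_T=\widetilde O\Big(\sqrt{HT}+C^{\frac p{p+2}}(HT)^{\frac{p+1}{p+2}}\Big).$$

*(b) Let $\Theta=[0,1]^p$ and $\kappa\ge1$. Suppose the directional derivatives in $\theta$ satisfy $|\partial_u^kP_\theta f(z)|\le k!\,\kappa^k\|f\|_\infty$ for all $k$, $z$, bounded measurable $f$ and $\|u\|_\infty\le1$. Then $R_T=\widetilde O(\sqrt{\kappa^pHT})$.*

**Proof.** We use type II. In (b), condition (L) holds with $C=\kappa$. In both cases, then, a grid gives a fine partition with $N\le(1+CH^2T)^p$.

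(a) Split $\Theta$ by $m=q^p$ cubes of side $1/q$, and choose a point $\theta_k$ in each nonempty piece. Take $\phi(z,\theta'')=(P_\theta-P_{\theta_k})h_{\theta''}(z)$ and $w=1$, so that $d=1$ and $\eta=CH/q$. Apply (4) with $q=\lceil(C^2HT)^{1/(p+2)}\rceil$.

(b) Use $m=\lceil2\kappa\rceil^p$ equal cubes. On each, expand $\theta'\mapsto(P_\theta-P_{\theta'})h_{\theta''}(z)$ to degree $k-1$, where $k=\lceil\log_2(HT)\rceil$. The remainder is at most $H2^{-k}\le1/T$. Let $\phi$ list the coefficients and $w$ the monomials. Then (4) applies with $d\le k^p$ and $\eta=1/T$. ∎

The next result shows that the change of schedule is necessary, and that part (a) is tight for a scalar parameter. It is proved in Appendix F.

**Proposition 1.**

*(a) For every schedule with $K$ episodes up to time $T$, there is a two-state problem with a scalar parameter, $H=1$ and $C=2$, on which PSRL has $R_T\ge T/(8K)$.*

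*(b) Let $H\ge4$ and $12\le\lfloor(C^2HT)^{1/3}\rfloor\le T/H$. There is a problem with $\Theta\subseteq[0,1]$ satisfying (1) and (L) on which every algorithm has $R_T=\Omega(C^{1/3}(HT)^{2/3})$.*

Thus the doubling schedule can have regret $\Omega(T/\log T)$ without (CP). A deterministic schedule needs about $\sqrt T$ draws to guarantee regret $\widetilde O(\sqrt T)$ for all priors.

### 5.2 Linear Models in Continuous Domains

In a *linear MDP* there is a fixed map $\varphi:\mathcal Z\to\mathbb R^d$ such that $P_\theta f(z)=\langle\varphi(z),\nu_\theta(f)\rangle$ for all bounded measurable $f$. The functional $\nu_\theta$ is otherwise unrestricted, so the class can be infinite-dimensional. In a *linear mixture*, $P_\theta=\sum_{i=1}^d\theta_iQ_i$ for fixed bounded signed kernels $Q_i$.

**Corollary 2.** *For linear MDPs and linear mixtures, the algorithm with $\lambda=H$ satisfies $R_T=\widetilde O(d\sqrt{HT})$ for every prior and every $T$.*

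**Proof.** We verify the assumptions with $m=1$, $\eta=0$ and $\log N=O(d\log(HT))$. Recall that a ball of radius $R$ in a $d$-dimensional normed space splits into at most $(1+4R/\epsilon)^d$ Borel cells of diameter at most $\epsilon$.

For a mixture, use type II with $\phi(z,\theta'')=(Q_ih_{\theta''}(z))_{i\le d}$ and $w(\theta')=\theta-\theta'$. The kernels lie in the unit ball of a space of dimension at most $d$ under the norm $\sup_z\|\cdot\|_1$. So there is a fine partition with $N\le(1+4H^2T)^d$.

For a linear MDP, use type I with $\phi=\varphi$ and $w(\theta')=\nu_\theta(h_{\theta'})-\nu_{\theta'}(h_{\theta'})$. To build the cover, consider the bounded functions in the span of the coordinates of $\varphi$, with the supremum norm. Split the ball of radius $H^2$ in this space, and also the interval $[0,1]$, into cells of diameter at most $\epsilon=1/(9HT)$.

Group the parameters $\theta'$ by the cells containing $P_{\theta'}h_{\theta'}$ and $J_{\theta'}$. Choose one bias function $g$ from each group. By (1), every $h_{\theta'}$ in that group satisfies

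$$\|h_{\theta'}-g\|_\infty\le2\epsilon,\qquad\|h_{\theta'}^2-g^2\|_\infty\le4H\epsilon.$$

For each $g$, partition $\Theta$ by the cells containing $P_\theta g$ and $P_\theta(g^2)$. Let $\mathcal C$ consist of all parts of all these partitions, so that $\log N=O(d\log(HT))$. If $\vartheta$ and $\theta$ share a part of the partition for the group of $\theta'$, then

$$|(P_\vartheta-P_\theta)(h_{\theta'}^r)|\le\epsilon+8H\epsilon\le1/T\qquad(r=1,2).$$

This is Assumption 2. ∎

Wu et al. [2022] prove that, for $T\gtrsim d^2H$, every algorithm has expected regret $\Omega(d\sqrt{HT})$ on some two-state MDP of dimension $O(d)$ and diameter $O(H)$. Their construction covers both classes, and the span is at most the diameter. Corollary 2 therefore also determines the worst-case rate.

**Corollary 3.** *Fix finite sets $\mathcal X$ and $\mathcal A$ of any size, together with $\varphi$, $\ell$, $H$ and $T$. Some randomized algorithm has expected regret $\widetilde O(d\sqrt{HT})$ on every linear MDP with features $\varphi$ that satisfies (1).*

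**Proof.** The learner has finitely many deterministic strategies for $T$ steps, and the regret is bounded. By the minimax theorem, the minimax expected regret equals the supremum of the optimal Bayes regret over finitely supported priors. Corollary 2 bounds that supremum. ∎

Corollary 3 is an existence statement about expected regret. The weaker rate of Hong et al. [2024] holds with high probability and comes with a polynomial-time algorithm.

### 5.3 Tabular MDPs

Tabular MDPs are linear with $d=SA$, but a direct argument gives a better leading term. Appendix G combines Lemmas 2 and 3 with the empirical-reference decomposition that Goo and Hong [2026] use in the finite-horizon case.

**Theorem 2.** *With $S$ states, $A$ actions and $\lambda=H/(SA)$, the algorithm satisfies, for every prior,*

$$R_T=O\big(\iota\sqrt{HSAT}+\iota^2HS^2A\big),\qquad\iota=\log(6SAT^2).$$

The leading term improves on Ouyang et al. [2017] by a factor $\sqrt{HS}$. Up to logarithms, it matches the lower bound of Jaksch et al. [2010].

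## 6 Application to Sequential Recommendations

In the recommendation model of Theocharous et al. [2017], the state is a user's history and the action is a recommended item. Let $\alpha_z$ be the probability that the user would choose this item unprompted. A user with parameter $\theta\ge1$ accepts the recommendation with probability $\alpha_z^{1/\theta}$. Hence

$$P_\theta(z)=\alpha_z^{1/\theta}Q_1(z)+\big(1-\alpha_z^{1/\theta}\big)Q_0(z),$$

where the known kernels $Q_1$ and $Q_0$ describe acceptance and rejection.

The earlier analysis requires a finite $\Theta$ and requires $\alpha_z$ to stay away from $0$ and $1$. Its constant $C'$ depends on that margin, on the spacing of $\Theta$ and on the prior. None of these restrictions is needed.

**Corollary 4.** *For arbitrary $\alpha_z\in[0,1]$ and every prior on $[1,\theta_{\max}]$, the algorithm with $\lambda=H$ satisfies $R_T=\widetilde O(\sqrt{HT})$. The dependence on $\theta_{\max}$ is polylogarithmic.*

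**Proof.** Put $u=1/\theta$. If $\alpha_z=0$, the kernel at $z$ does not depend on $u$. Otherwise put $c=\log(1/\alpha_z)$. Since $e^{cu}\ge(cu)^k/k!$,

$$|\partial_u^k\alpha_z^u|=c^ke^{-cu}\le k!\,u^{-k}.$$

Cover $[1/\theta_{\max},1]$ by $m=O(1+\log\theta_{\max})$ intervals of the form $[u_0,3u_0/2]$. On each, the Taylor polynomial of degree $d-1$ at $u_0$ approximates $\alpha_z^u$ within $2^{-d}$. Since $|(Q_1-Q_0)h_{\theta''}|\le H$, Assumption 1 holds with type II, $d=\lceil\log_2(HT)\rceil$ and $\eta=1/T$.

The case $k=1$ shows that $P_\theta(z)$ is $2$-Lipschitz in $\log\theta$. So there is a fine partition with $N\le1+2H^2T\log\theta_{\max}$, and (4) applies. ∎

## 7 Summary and Conclusions

With episodes of square-root length, PSRL needs no assumption about its own posterior. Up to logarithmic factors, it attains the optimal worst-prior regret for linear MDPs, linear mixtures and scalar Lipschitz models, and the optimal leading term for tabular MDPs. It makes about $\sqrt T$ planning calls instead of $\log T$, which Proposition 1 shows to be necessary for deterministic schedules.

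Our analysis assumes bounded losses and exact sampling and planning, and the optimal choice of $\lambda$ uses $H$. We have not removed the term $HS^2A$ from Theorem 2, and we do not have an efficient algorithm for Corollary 3.

# Appendices

## A Proof of Lemma 2

Whether $t\in I_j'$ is decided before $x_{t+1}$ is drawn. So the identity in (5) gives

$$\mathbb E_j\sum_{t\in I_j'}(\ell(z_t)-\tilde J_j)=\mathbb E_j\sum_{t\in I_j'}\big(\tilde h_j(x_t)-\tilde h_j(x_{t+1})+e_j(z_t)\big)\le H+\mathbb E_jU_j,$$

because $I_j'$ is an interval. If $I_j'\ne I_j$, the remaining steps contribute at most $L\le B\le U_j$. This proves the first claim. The second follows by summing over $j$, since $|I_j|$ is deterministic and $\mathbb E\tilde J_j=\mathbb EJ_*$ by Lemma 1. ∎

## B Proof of Lemma 3

Let $\psi(y)=2-y^2/H^2$, which lies in $[1,2]$ on $[0,H]$. Since $Y_t^2-\bar Y_t^2\le2Hg_t$, the conditional mean of $\psi(Y_{t+1})$ is

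$$2-\frac{\bar Y_t^2+v_t}{H^2}\le\psi(Y_t)+\frac{2g_t}H-\frac{v_t}{H^2}.$$

Optional stopping at $\tau+1$ gives (b).

Because $1\le\psi\le2$, the right side is at most $\psi(Y_t)\exp\big(2g_t/H-v_t/(2H^2)\big)$. Hence

$$\psi(Y_{n+1})\exp\Big(\sum_{t\le n}\Big(\frac{v_t}{2H^2}-\frac{2g_t}H\Big)\Big)$$

is a nonnegative supermartingale with initial value at most $2$. By Ville's inequality, it ever exceeds $e^\beta$ with probability at most $2e^{-\beta}$. Since $\psi\ge1$, this gives (a). ∎

## C Proof of Lemma 4

We use the square-root martingale from the theory of Bayesian consistency [Walker, 2004]. Given $\mathcal F_t$, the state $x_{t+1}$ has law $\bar P_t$. The algorithm's draws carry no further information about $\theta_*$. So Bayes' rule gives

$$\mu_{t+1}(G)=\mu_t(G)\frac{d\bar P_t^G}{d\bar P_t}(x_{t+1}),\qquad \mathbb E\big[\sqrt{\mu_{t+1}(G)}\mid\mathcal F_t\big]=\sqrt{\mu_t(G)}\,(1-D_t^G).$$

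Therefore $W_t=\sqrt{\mu_t(G)}\exp(\sum_{s<t}D_s^G)$ is a supermartingale with $W_1\le1$.

If $G$ is refuted at time $T$, then almost surely $\mu_T(G)\le e^{-\beta}W_T$. Thus

$$\mathbb P(\theta_*\in G,\ G\text{ refuted at }T)=\mathbb E\big[\mu_T(G)\mathbf 1\{G\text{ refuted at }T\}\big]\le e^{-\beta}.$$

A refuted set stays refuted, and $Ne^{-\beta}\le T^{-2}$. A union bound over $\mathcal C$ proves the first claim. The set of parameters plausible at time $t_j$ is determined by $\mathcal H_j$, so Lemma 1 gives the second. ∎

## D Proof of Lemma 5

We need a standard comparison of means. Inequalities of this kind underlie the second-order bounds of Wang et al. [2025].

**Lemma 7.** *If $f$ takes values in an interval of length $H$, then*

$$|Qf-Pf|\le2H\,D(P,Q)+\sqrt{8\operatorname{Var}_P(f)\,D(P,Q)},$$

$$\sqrt{\operatorname{Var}_Q(f)}\le\sqrt{\operatorname{Var}_P(f)}+H\sqrt{2D(P,Q)}.$$

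**Proof.** Let $p,q$ be densities with respect to $P+Q$, and put $g=f-Pf$, so that $|g|\le H$. Then

$$Qf-Pf=\int g(\sqrt q-\sqrt p)^2+2\int g\sqrt p\,(\sqrt q-\sqrt p).$$

Cauchy–Schwarz gives the first inequality. The second follows from $\sqrt{\operatorname{Var}_Q(f)}\le\|g\sqrt q\|_2\le\|g\sqrt p\|_2+H\|\sqrt q-\sqrt p\|_2$. ∎

We now prove Lemma 5. Since $\beta\ge2$, we have $B\ge3$ and $U_i\le B+H\le3B/2$.

**Step 1: variances.** Fix $i<j$ and put $f=f_{\tilde\theta_j,\tilde\theta_i}$. Let $v_t=V_{\tilde\theta_j}f(z_t)$ for type I and $v_t=V_{\theta_*}f(z_t)$ for type II. We claim that, with probability at least $1-T^{-2}$,

$$\sum_{t\in I_i'}v_t\le4H(L+U_i)+2H^2\beta\le10HB. \tag{6}$$

In both cases we use Lemma 3(a) on episode $i$, in the filtration $\mathcal F_t\vee\sigma(\theta_*)$. Its failure probability is $2e^{-\beta}\le T^{-2}$.

For type II, take $Y_t=\tilde h_i(x_t)$. By (5), $g_t\le1+|e_i(z_t)|$, and (6) follows.

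For type I, take $Y_t=h_*(x_t)$. By (5), $g_t\le1$. So with probability at least $1-T^{-2}$, the parameter $\theta=\theta_*$ satisfies

$$\sum_{t\in I_i}V_\theta h_\theta(z_t)\le4HL+2H^2\beta.$$

This condition involves only $\theta$ and data in $\mathcal H_j$. By Lemma 1 it holds for $\theta=\tilde\theta_j$ with the same probability, which implies (6).

**Step 2: the good event.** Suppose that (6) holds for all $i<j$, that $\theta_*$ is plausible up to time $T$, and that $\tilde\theta_j$ is plausible at time $t_j$ for $2\le j\le K$. These are at most $K^2$ events. By Step 1 and Lemma 4, they all hold with probability at least $1-K^2/T^2\ge1-K/T$.

**Step 3: one Hellinger budget for all earlier episodes.** Fix $j\ge2$. Apply Assumption 2 to the pairs $(\theta_*,\tilde\theta_j)$ and $(\tilde\theta_j,\tilde\theta_j)$, obtaining sets $G\ni\theta_*$ and $G'\ni\tilde\theta_j$. These sets do not depend on $i$, and neither is refuted at time $t_j$. Put $\delta_t=D(\bar P_t^G,\bar P_t^{G'})$. Since $\sqrt D$ is a metric,

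$$\sum_{t<t_j}\delta_t\le2\sum_{t<t_j}(D_t^G+D_t^{G'})\le4\beta. \tag{7}$$

Let $i<j$ and $t\in I_i'$. The law $\bar P_t^G$ is a mixture of the laws $P_\vartheta(z_t)$ with $\vartheta\in G$. So the first two moments of $f$ under $\bar P_t^G$ are within $1/T$ of those under $P_*(z_t)$, and the variances differ by at most $3H/T$. The same holds for $\bar P_t^{G'}$ and $\tilde P_j(z_t)$.

Apply Lemma 7 to the two mixtures, taking the variance under $\bar P_t^{G'}$ for type I and under $\bar P_t^G$ for type II. This gives

$$|(P_*-\tilde P_j)f(z_t)|\le\frac2T+2H\delta_t+\sqrt{8(v_t+3H/T)\,\delta_t}.$$

**Step 4: summation.** Put $\Delta_i=\sum_{t\in I_i'}\delta_t$. By (6), $\sum_{t\in I_i'}(v_t+3H/T)\le11HB$. By (7) and $H\beta\le B$, we have $2H\Delta_i\le4\sqrt{HB\Delta_i}$. Cauchy–Schwarz within episode $i$ now yields

$$U_{ij}\le\frac{2|I_i|}T+14\sqrt{HB\Delta_i}.$$

Take the Euclidean norm over $i<j$ and use (7) again. The result is at most $2+28\sqrt{HB\beta}\le29\sqrt{HB\beta}$. ∎

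## E Proof of Lemma 6

We combine a barycentric spanner [Awerbuch and Kleinberg, 2008] with the elliptical potential argument [Abbasi-Yadkori et al., 2011].

Among the rows of $X$, choose a basis of the row space with maximal volume. By Cramer's rule, every row is a combination of the chosen rows with coefficients in $[-1,1]$. After padding with zeros, $X_{ij}=\langle u_i,w_j\rangle$ with $u_i\in[-1,1]^d$ and $w_j\in[-M,M]^d$. Put

$$\xi=\frac{\rho^2}{dM^2},\qquad\Sigma_j=\xi I+\sum_{i<j}u_iu_i^\top,\qquad y_j=u_j^\top\Sigma_j^{-1}u_j.$$

Then $w_j^\top\Sigma_jw_j\le2\rho^2$, so $|X_{jj}|\le\rho\sqrt{2y_j}$. Moreover,

$$\sum_j\min\{y_j,1\}\le2\sum_j\log(1+y_j)=2\log\frac{\det\Sigma_{n+1}}{\xi^d}\le2d\log(1+n/\xi)\le2d\Lambda.$$

At most $2d\Lambda$ indices have $y_j>1$, and each contributes at most $\gamma$. By Cauchy–Schwarz, the others contribute at most $2\rho\sqrt{nd\Lambda}$ in total. ∎

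## F Proof of Proposition 1

In both parts, $\mathcal X=\{0,1\}$, $\ell(x,a)=x$ and $x_1=1$. Define the nonnegative gap

$$\Gamma(x,a)=\ell(x,a)+P_*h_*(x,a)-J_*-h_*(x).$$

In both constructions $h_*$ is largest at $x_1$, so telescoping gives $R_T\ge\mathbb E\sum_t\Gamma(z_t)$.

**(a)** Let $\Theta=\{0,1\}$ and $\mathbb P(\theta_*=1)=1/(2K)$. A safe action leads to a uniformly random state. A risky action leads to state $1-\theta$. Then (1) holds with $h_\theta(x)=x$, and (L) holds with $C=2$.

A sample equal to $0$ prescribes the safe action, which leaves the posterior unchanged. So the event that $\theta_*=1$ and all $K$ samples equal $0$ has probability

$$\frac1{2K}\Big(1-\frac1{2K}\Big)^K\ge\frac1{4K}.$$

On this event every step has gap $1/2$. Hence $R_T\ge T/(8K)$.

**(b)** We use the two-state MDP of Jaksch et al. [2010], with the number of actions tuned as for Lipschitz bandits [Kleinberg, 2004]. Put

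$$q=\lfloor(C^2HT)^{1/3}\rfloor,\qquad\delta=\frac1H,\qquad\epsilon=\frac1{12}\sqrt{\frac q{HT}}\le\delta.$$

Let $\mathcal A=\Theta=\{1/q,2/q,\dots,1\}$, with the uniform prior. State $0$ moves to $1$ with probability $\delta$. State $1$ moves to $0$ with probability $\delta+\epsilon\mathbf 1\{a=\theta\}$.

Condition (L) holds because $2\epsilon q\le C$. Equation (1) holds with $h_\theta(x)=x/(2\delta+\epsilon)$. Every action $a\ne\theta$ in state $1$ has gap at least $\epsilon H/3$. Under any algorithm,

$$\mathbb P(x_{t+1}=1)\ge\delta+(1-3\delta)\,\mathbb P(x_t=1),$$

so $\mathbb P(x_t=1)\ge1/3$ for all $t$ by induction.

Let $N_a$ count the plays of $a$ in state $1$, and let $\mathbb E_0$ refer to the MDP with $\epsilon=0$. By the chain rule, the relative entropy of its trajectory law with respect to that of model $\theta$ is at most

$$\frac{\epsilon^2\,\mathbb E_0N_\theta}{(\delta+\epsilon)(1-\delta-\epsilon)}\le2H\epsilon^2\,\mathbb E_0N_\theta.$$

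Pinsker's inequality gives $\mathbb E_\theta N_\theta\le\mathbb E_0N_\theta+T\epsilon\sqrt{H\,\mathbb E_0N_\theta}$. Averaged over $\theta$, this is at most $T/q+T\epsilon\sqrt{HT/q}\le T/6$. Therefore

$$R_T\ge\frac{\epsilon H}3\Big(\frac T3-\frac T6\Big)=\frac{\sqrt{qHT}}{216}.\qquad∎$$

## G Proof of Theorem 2

Take $B=L$ in Lemma 2 and put $\mathcal U=\mathbb E\sum_jU_j$. Below, $c$ denotes an absolute constant that may change between displays.

**Step 1: confidence conditions.** Let $n_j(z)$ count the visits to $z$ before time $t_j$. Let $\hat P_j(z)$ be the empirical law of their successors. Say that $\theta$ *fits* episode $j$ if, whenever $n=n_j(z)\ge1$,

$$|(\hat P_j-P_\theta)h_\theta(z)|\le\sqrt{\frac{2\iota V_\theta h_\theta(z)}n}+\frac{H\iota}n,\qquad D(\hat P_j(z),P_\theta(z))\le\frac{S\iota}n.$$

Given $\theta_*$, the successors of each pair $z$ can be generated in advance as an i.i.d. sequence. Fix $z$ and $n\le T$. By Bernstein's inequality, the first condition fails for $\theta_*$ with probability at most $2e^{-\iota}$. The second fails with probability at most $e^{-\iota}$. This follows from $2D\le\mathrm{KL}$ and the method-of-types bound $\mathbb P(\mathrm{KL}(\hat P\|P)>u)\le(n+1)^Se^{-nu}$ [Cover and Thomas, 2006].

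A union bound over $z$ and $n$, together with Lemma 1, shows that $\theta_*$ and $\tilde\theta_j$ both fit episode $j$ with probability at least $1-1/T$. Episodes where this fails contribute at most $\sum_jH|I_j|/T=H$ to $\mathcal U$.

**Step 2: one-step errors.** For $t\in I_j$, put

$$\sigma_t^2=V_{\theta_*}h_*(z_t),\qquad\rho_t^2=V_{\theta_*}(\tilde h_j-h_*)(z_t),\qquad\bar n_t=\max\{1,n_j(z_t)\}.$$

Suppose both parameters fit and $n_j(z_t)\ge1$. As in Goo and Hong [2026], write

$$e_j=(P_*-\hat P_j)h_*+(P_*-\hat P_j)(\tilde h_j-h_*)+(\hat P_j-\tilde P_j)\tilde h_j.$$

The first fitting condition bounds the two outer terms. The second, with Lemma 7, bounds the middle term. Also $D(P_*(z_t),\tilde P_j(z_t))\le4S\iota/\bar n_t$, so Lemma 7 gives

$$\sqrt{V_{\tilde\theta_j}\tilde h_j(z_t)}\le\sigma_t+\rho_t+H\sqrt{8S\iota/\bar n_t}.$$

Altogether,

$$|e_j(z_t)|\le c\Big(\sigma_t\sqrt{\frac\iota{\bar n_t}}+\rho_t\sqrt{\frac{S\iota}{\bar n_t}}+\frac{HS\iota}{\bar n_t}\Big). \tag{8}$$

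This also holds when $n_j(z_t)=0$, because $|e_j|\le H$.

**Step 3: counting.** Call episode $j$ a *burst* if it visits some $z$ more than $\max\{1,n_j(z)\}$ times. Each pair causes at most $\log_2T$ bursts. So bursts contribute at most $(L+H)SA\log_2T$ to $\mathcal U$.

In any other episode, a pair with earlier count $n$ and $\nu$ new visits satisfies

$$\frac{\nu}{\max\{1,n\}}\le4\log\frac{1+n+\nu}{1+n}.$$

Hence $\sum_t1/\bar n_t\le4SA\iota$ over these episodes. By (8) and Cauchy–Schwarz,

$$\mathcal U\le c\big(\iota\sqrt{SA\,\mathcal V_1}+\iota S\sqrt{A\,\mathcal V_2}+\iota^2HS^2A+\iota SAL\big), \tag{9}$$

where $\mathcal V_1=\mathbb E\sum_{t\le T}\sigma_t^2$ and $\mathcal V_2=\mathbb E\sum_j\sum_{t\in I_j'}\rho_t^2$.

**Step 4: variances.** Lemma 3(b) and (5) give $\mathcal V_1\le H^2+2HT$.

For $\mathcal V_2$, apply Lemma 3(b) on $I_j'$ to $Y_t=H+h_*(x_t)-\tilde h_j(x_t)$, which lies in $[0,2H]$. By (5), $g_t\le(\tilde J_j-J_*)_++|e_j(z_t)|$. Therefore

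$$\mathcal V_2\le4H^2K+4H\,\mathcal U+4H\sum_j|I_j|\,\mathbb E(\tilde J_j-J_*)_+.$$

Since $\tilde J_j$ and $J_*$ have equal means, $\mathbb E(\tilde J_j-J_*)_+=\mathbb E(J_*-\tilde J_j)_+$. The inequality in (5) gives $\mathbb E_j\sum_{t\in I_j}(\ell(z_t)-J_*)\ge-H$. Subtracting this from the first claim of Lemma 2 yields

$$|I_j|\,(J_*-\tilde J_j)_+\le2H+2\,\mathbb E_jU_j.$$

Thus $\mathcal V_2\le12H(HK+\mathcal U)$.

**Step 5: conclusion.** By the AM–GM inequality, the contribution of $\mathcal V_2$ to (9) is at most $\frac12(HK+\mathcal U)+c\iota^2HS^2A$. Solving for $\mathcal U$ and applying Lemma 2 gives

$$R_T\le c\big(\iota\sqrt{HSAT}+\iota^2HS^2A+HK+\iota SAL\big).$$

With $\lambda=H/(SA)$, the bounds (2) give $HK\le H(1+\log_2T)+3\sqrt{HSAT}$ and $SAL\le SA+\sqrt{HSAT}$. The theorem follows. ∎
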